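# The Exact Generalization Constant for Off-policy Learning from Multiple Loggers

Claude

*Autonomous unpublished manuscript*

## Abstract

Logs from several historical policies can be pooled to evaluate and learn a new policy. He et al. bounded the risk of a policy by its weighted inverse propensity score estimate plus two terms. One involves the largest importance weight, and the other is $\sqrt{2\log(1/\eta)}$ times a divergence term, where $\eta$ is the failure probability. We give the best possible bound of this form at every confidence level. The first term is absent, and the factor in the second is an explicit supremum over Poisson confidence limits. This factor equals $\sqrt{\log(1/\eta)}$ for $\eta\ge e^{-3}$, and it passes through infinitely many Poisson regimes before becoming the normal quantile. The result follows from an exact determination, at every threshold, of the largest left tail of a sum of independent nonnegative variables with a given sum of second moments.

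## 1 Introduction

Recommendation, search and advertising systems record the contexts they meet, the actions they take and the feedback they receive. Since many experiments run at once, these records usually come from several policies. Before a new policy is deployed, one wants an upper confidence bound on its risk that uses all of them.

He et al. [5, Theorem 3.2] proved such a bound for the $\lambda$-weighted inverse propensity score (IPS) estimator. In the notation of Section 2, with probability at least $1-\eta$,

$$R(h)\le \hat R_\lambda(h)+\frac{2LM_\lambda\log(1/\eta)}{3}+\sqrt{2\log(1/\eta)}\;\sigma_\lambda(h).\tag{1}$$

Here $M_\lambda=\max_j\lambda_j\sup h/h_j$, and $\sigma_\lambda(h)$ measures the divergence of $h$ from the loggers. They use the last term as a regularizer for learning.

Known inequalities for nonnegative summands already remove the middle term of (1) [9, 12] and reduce the factor in the last term [11]. In this paper we find the smallest valid factor. Our contributions are the following.

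- We determine, at every threshold, the exact worst-case left tail of a sum of independent nonnegative variables with a given sum of second moments.
- We deduce the optimal factor $c(\eta)$ for every $\eta\in(0,1)$ and every number of loggers. Most of the work concerns $\eta>0.02275\ldots$, where the normal quantile is not valid and the worst case is a Poisson law.
- We obtain the same optimal factor for the naive and balanced estimators, and a guarantee for regularized learning.

Section 2 gives the setting and related work. Section 3 contains the main theorem. Section 4 treats learning, and Section 5 treats the balanced estimator. The tail inequality is proved in the appendix.

## 2 Preliminaries

### 2.1 Problem Setting

A policy $h$ draws an action $y\sim h(\cdot|x)$ for a context $x\sim P$ and suffers a loss $\delta(x,y)\in[0,L]$. Its risk is $R(h)=\mathbb E_{x\sim P,\,y\sim h}\,\delta(x,y)$.

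There are $J$ fixed loggers $h_1,\dots,h_J$. Logger $j$ supplies $n_j$ records $(x_i^j,y_i^j,\delta_i^j)$, and all $n=\sum_jn_j$ records are independent. For deterministic weights $\lambda_j\ge0$ with $\sum_jn_j\lambda_j=1$, the $\lambda$-weighted IPS estimator [1] is

$$\hat R_\lambda(h)=\sum_{j=1}^J\lambda_j\sum_{i=1}^{n_j}\frac{h(y_i^j|x_i^j)}{h_j(y_i^j|x_i^j)}\,\delta_i^j .$$

The choice $\lambda_j=1/n$ gives the naive estimator $\hat R_{naive}$. As in [3, 5], put

$$d_2(h\|h_j;P)=\mathbb E_{x\sim P}\int\frac{h(y|x)^2}{h_j(y|x)}\,dy,\qquad \sigma_\lambda(h)=L\Big(\sum_{j}n_j\lambda_j^2\,d_2(h\|h_j;P)\Big)^{1/2}.$$

The divergence is infinite if $h_j$ does not cover $h$, and loggers with $\lambda_j=0$ are ignored.

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\Pi_\mu$ for a Poisson variable with mean $\mu$.

### 2.2 Related Work

Agarwal et al. [1] introduced the weighted and balanced estimators. Kallus et al. [7] found the efficiency bound for multiple loggers, and Huh and Seo [6] found variance-optimal IPS weights. These results concern variances and limit laws. Finite-sample bounds based on smoothed weights or betting appear in [10, 14, 15]. They use different statistics and give two-sided or fully empirical guarantees, so they are not directly comparable with (1).

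The closest results concern sums $S$ of independent $X_i\ge0$ with $\sum_i\mathbb EX_i^2\le\sigma^2$. Pinelis and Utev [12], and later Maurer [9], bounded $\mathbb P(S\le\mathbb ES-t\sigma)$ by $e^{-t^2/2}$. The best published bound in terms of $\sigma$ that we know is due to Pinelis [11, Corollary 2.7]. With $Z$ standard normal, it is

$$\mathbb P(S\le\mathbb ES-t\sigma)\le\inf_{w<t}\frac{\mathbb E(Z-w)_+^2}{(t-w)^2}\le\frac{e^2}2\,\bar\Phi(t).\tag{2}$$

That paper also gives binomial and Poisson comparisons that use $\mathbb ES$. They are exact for classes of smooth moment functions, but generally not for tail probabilities.

Exact right-tail results under first-moment constraints were recently obtained by Vlassis and Thomas [17] and by Ling [8]. We share with them the classical reduction to two-point laws [16]. We also use the Margulis–Russo formula [13], Binet's formula [18], and an induction in the style of Bobkov, Götze and Houdré [2].

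## 3 Generalization Error Analysis

For $t>0$ and $k\ge0$, let $\mu_k=\mu_k(t)$ be the positive solution of $\mu-t\sqrt\mu=k$. Define

$$\Psi(t)=\sup_{k\in\{0,1,2,\dots\}}\mathbb P(\Pi_{\mu_k}\le k).$$

The analysis rests on the following inequality.

**Lemma 3.1.** *Let $X_1,\dots,X_n$ be independent and nonnegative, with sum $S$ and $\sum_i\mathbb EX_i^2\le\sigma^2$, where $0<\sigma<\infty$. For every $t>0$,*

$$\mathbb P(S\le\mathbb ES-t\sigma)\le\Psi(t),$$

*and $\Psi(t)$ is the supremum of the left side over all such sums. Moreover, $\Psi(t)=e^{-t^2}$ for $t\le\sqrt3$ and $\Psi(t)=\bar\Phi(t)$ for $t\ge2$.*

Let $m_k(\eta)$ be the Poisson upper confidence limit [4], that is, the solution of $\mathbb P(\Pi_m\le k)=\eta$. Put

$$c(\eta)=\sup_{k\in\{0,1,2,\dots\}}\frac{m_k(\eta)-k}{\sqrt{m_k(\eta)}} .$$

Since $(m-k)/\sqrt m$ increases in $m$, we have $\Psi(t)\le\eta$ exactly when $t\ge c(\eta)$. Lemma 3.1 therefore gives

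$$c(\eta)=\sqrt{\log(1/\eta)}\quad\text{for }\eta\ge e^{-3},\qquad c(\eta)=\bar\Phi^{-1}(\eta)\quad\text{for }\eta\le\bar\Phi(2).$$

We can now state the main theorem.

**Theorem 3.2.** *Let $\sigma_\lambda(h)<\infty$ and $\eta\in(0,1)$. With probability at least $1-\eta$,*

$$R(h)\le\hat R_\lambda(h)+c(\eta)\,L\sqrt{\sum_{j=1}^Jn_j\lambda_j^2\,d_2(h\|h_j;P)} .$$

*For every $\eta$ and every $J$, this statement becomes false if $c(\eta)$ is replaced by a smaller number, even among problems with bounded importance weights.*

*Proof.* The summands of $\hat R_\lambda(h)$ are independent and nonnegative. A summand from logger $j$ has mean $\lambda_jR(h)$ and second moment at most $L^2\lambda_j^2d_2(h\|h_j;P)$. Apply Lemma 3.1 with $\sigma=\sigma_\lambda(h)$ and $t=c(\eta)$.

For optimality, let $c<c(\eta)$. Choose an integer $k$ and $0<\mu<m_k(\eta)$ with $(\mu-k)/\sqrt\mu>c$. Take one context, two actions and $\delta\equiv L$. Let $h$ always play the first action, and let $h_j$ play it with probability $p_j>0$, where $\sum_jn_jp_j=\mu$. Take $\lambda_j=p_j/\mu$.

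If $N$ counts the records with the first action, then $R(h)=L$, $\hat R_\lambda(h)=LN/\mu$ and $\sigma_\lambda(h)=L/\sqrt\mu$. The bound with factor $c$ fails when $N\le k$. As $\max_jp_j\to0$, the probability of this event tends to $\mathbb P(\Pi_\mu\le k)>\eta$. $\Box$

Taking $\lambda_j=1/n$, and equal $p_j$ in the example, gives the result for the naive estimator.

**Corollary 3.3.** *With probability at least $1-\eta$,*

$$R(h)\le\hat R_{naive}(h)+\frac{c(\eta)L}{n}\sqrt{\sum_jn_j\,d_2(h\|h_j;P)},$$

*and the factor $c(\eta)$ is optimal.*

The table compares the factors, rounded to two decimals. The bound (1) also carries its middle term.

| $\eta$ | 0.1 | 0.05 | 0.01 | 0.001 |
|---|---|---|---|---|
| (1) and [9, 12] | 2.15 | 2.45 | 3.03 | 3.72 |
| First bound in (2) | 1.87 | 2.17 | 2.75 | 3.44 |
| Optimal factor $c(\eta)$ | 1.52 | 1.73 | 2.33 | 3.09 |

**Remark.** The lattice Edgeworth expansion gives

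$$\mathbb P(\Pi_{\mu_k}\le k)=\bar\Phi(t)+\frac{(4-t^2)\phi(t)+o(1)}{6\sqrt{\mu_k}}\qquad(k\to\infty).$$

So for every $t<2$ we have $\Psi(t)>\bar\Phi(t)$, and the supremum is attained at a finite $k$. At $t=2$, every term is strictly below $\bar\Phi(2)$ by Lemma A.6. The maximizing $k$ therefore tends to infinity as $t\uparrow2$.

## 4 Regularized Learning Methods

Theorem 3.2 supplies a coefficient for the regularized objective of [5]. Let $\mathcal H$ be a finite class of policies with $\sigma_\lambda(h)<\infty$. Let $\hat h$ minimize $\hat R_\lambda(h)+c(\eta/|\mathcal H|)\,\sigma_\lambda(h)$ over $\mathcal H$.

**Corollary 4.1.** *With probability at least $1-\eta$, the minimum value of this objective is at least $R(\hat h)$. Moreover,*

$$\mathbb E\,R(\hat h)\le\min_{h\in\mathcal H}\big\{R(h)+c(\eta/|\mathcal H|)\,\sigma_\lambda(h)\big\}+L\eta .$$

*Proof.* The first claim is a union bound. Thus, for any fixed $h$, the risk $R(\hat h)$ is at most the objective at $h$ plus $L$ times the indicator of failure. Take expectations and use unbiasedness. $\Box$

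## 5 Other Variants of Estimators

Let $h_{avg}=\sum_jn_jh_j/n$. The balanced estimator [1] is

$$\hat R_{bal}(h)=\frac1n\sum_{j,i}\frac{h(y_i^j|x_i^j)}{h_{avg}(y_i^j|x_i^j)}\,\delta_i^j .$$

**Theorem 5.1.** *With probability at least $1-\eta$,*

$$R(h)\le\hat R_{bal}(h)+c(\eta)L\sqrt{d_2(h\|h_{avg};P)/n},$$

*and the factor $c(\eta)$ is optimal.*

*Proof.* We may assume that the divergence is finite. Since $\sum_jn_jh_j=nh_{avg}$, the means of the summands add up to $R(h)$, and their second moments add up to at most $L^2d_2(h\|h_{avg};P)/n$. Apply Lemma 3.1. The example with equal $p_j$ shows optimality. $\Box$

## 6 Conclusion

We have determined the best constant in the multi-logger generalization bound at every confidence level. The optimality concerns bounds of the stated form, and additional information about the losses can give smaller bounds on particular problems. The loggers and weights must be fixed before the data are drawn.

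## References

1. A. Agarwal, S. Basu, T. Schnabel, T. Joachims. Effective evaluation using logged bandit feedback from multiple loggers. KDD, 2017.
2. S. Bobkov, F. Götze, C. Houdré. On Gaussian and Bernoulli covariance representations. *Bernoulli* 7, 2001.
3. C. Cortes, Y. Mansour, M. Mohri. Learning bounds for importance weighting. NeurIPS, 2010.
4. F. Garwood. Fiducial limits for the Poisson distribution. *Biometrika* 28, 1936.
5. L. He, L. Xia, W. Zeng, Z.-M. Ma, Y. Zhao, D. Yin. Off-policy learning for multiple loggers. KDD, 2019. arXiv:1907.09652.
6. J. S. Huh, J. Seo. Variational approach to optimal IPS estimator for multi-logger off-policy evaluation. arXiv:2611.11712, 2026.
7. N. Kallus, Y. Saito, M. Uehara. Optimal off-policy evaluation from multiple logging policies. ICML, 2021.
8. Z. Ling. On Samuels' conjecture. arXiv:2608.18392, 2026.
9. A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4(1), 2003.
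10. A. M. Metelli, A. Russo, M. Restelli. Subgaussian and differentiable importance sampling for off-policy evaluation and learning. NeurIPS, 2021.
11. I. Pinelis. Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables. *Electron. J. Probab.* 21, 2016. arXiv:1503.06482.
12. I. Pinelis, S. Utev. Exact exponential bounds for sums of independent random variables. *Theory Probab. Appl.* 34, 1989.
13. L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete* 56, 1981.
14. J. J. Ryu, J. Kwon, B. Koppe, K.-S. Jun. Improved offline contextual bandits with second-order bounds: betting and freezing. COLT, 2025.
15. O. Sakhi, I. Aouali, P. Alquier, N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. NeurIPS, 2024.
16. S. M. Samuels. On a Chebyshev-type inequality for sums of independent random variables. *Ann. Math. Statist.* 37, 1966.
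17. N. Vlassis, P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415, 2026.
18. E. T. Whittaker, G. N. Watson. *A Course of Modern Analysis*, 4th ed., §12.32, 1927.

# Appendix

## A Proof of Lemma 3.1

The appendix does not use the bandit notation. Let $U(t)$ be the supremum of the probability in Lemma 3.1, and let $U_n(t)$ be the supremum over at most $n$ summands. Sums of $n$ Bernoulli$(\mu_k/n)$ variables show that $U\ge\Psi$. The term $k=0$ and the limit $k\to\infty$ show that $\Psi(t)\ge\max\{e^{-t^2},\bar\Phi(t)\}$. It remains to prove the upper bounds.

Put $v=t^2$ and $\psi(a)=a-a^2/2$. We first describe an extremal sum (A.1). For $3\le v\le4$, we bound its tail by a Poisson tail with a real index $k$, keeping track of the slack (A.2). We then show that this slack pays for rounding $k$ to an integer (A.3, A.4). The other values of $t$ follow from the two endpoints (A.5).

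### A.1 Extremal sums

**Lemma A.1.** *Suppose $F:=U_n(t)>0$. Then $F=\mathbb P(S\le x)$ for some $x\ge0$ and $S=\sum_ia_iB_i$, where $a_i\in(0,1]$ and the $B_i$ are independent Bernoulli$(p_i)$ with $p_i\in(0,1)$. Moreover, for some $\kappa>0$,*

$$\mathbb ES-x=\sum_ia_i^2p_i=v,\qquad I_i:=\mathbb P(x-a_i<S-a_iB_i\le x)=\kappa\psi(a_i).\tag{3}$$

*Proof.* Scaling to $\sigma=t$ in one direction, and $t\sigma\le(\sigma^2+t^2)/2$ in the other, give

$$U_n(t)=\sup\mathbb P\Big(\sum X_i\le\sum\mathbb E\psi(X_i)-v/2\Big),\tag{4}$$

where the supremum is over independent, nonnegative, square-integrable $X_1,\dots,X_n$.

Replacing $X_i$ by $\min(X_i,1)$ enlarges the event. The function $\psi$ is injective on $[0,1]$, and the law of $\psi(X_i)$ is a mixture of laws with the same mean and at most two atoms (see [8, Proposition 2.3]). So we may assume that each $X_i$ takes at most two values. Subtracting the smaller value again enlarges the event, because $\psi'\le1$. Hence we may take $X_i=a_iB_i$ with $(a,p)\in[0,1]^{2n}$.

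The probability is upper semicontinuous in $(a,p)$, so the supremum is attained. Delete the constant variables from a maximizer and put $x=\sum p_i\psi(a_i)-v/2$. Then $0\le x<\sum a_i$, so some $I_i$ is positive. With $a$ and $x$ fixed, $\partial\,\mathbb P(S\le x)/\partial p_i=-I_i$. The Lagrange condition on the hyperplane $\sum p_i\psi(a_i)=x+v/2$ gives $I_i=\kappa\psi(a_i)$ with $\kappa>0$.

Finally, consider

$$\sum p_i\psi(ca_i)-v/2-cx=c(\mathbb ES-x)-\tfrac12c^2\sum a_i^2p_i-v/2 .$$

This vanishes at $c=1$. If it were positive for some $c>0$, we could scale by $c$ and lower $p_1$ slightly, obtaining a probability above $F$ in (4). So its derivative also vanishes at $c=1$, which gives the first part of (3). $\Box$

### A.2 Comparison with a gamma tail

In A.2–A.4 we assume $3\le v\le4$. Parametrize real $k\ge0$ by $\alpha=\alpha_k\in(0,1]$ through

$$k=\frac{v(1-\alpha)}{\alpha^2},\qquad\mu=\mu_k=\frac v{\alpha^2},\qquad\nu=k+1,\qquad\beta=1-\frac\alpha2 .$$

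Then $d\mu/dk=1/\beta$ and $d\alpha/dk=-\alpha^3/(2v\beta)$. Let $Q=Q(k)$ be the probability that a Gamma$(\nu,1)$ variable exceeds $\mu$. For integer $k$ this equals $\mathbb P(\Pi_{\mu_k}\le k)$.

For $s\in\mathbb R$, suppressing $s$ in $g$ and $j$, put

$$g(a)=\frac{e^{sa}-1}a,\qquad j(a)=\Big(1-\frac a2\Big)e^{sa},\qquad H_\alpha(s)=vs+v\int_0^s(s-u)e^{u\alpha}du .$$

Thus $H_\alpha'=v(1+g(\alpha))$. Substituting $\mu e^{s\alpha}$ for the gamma variable gives

$$\frac Q{1-Q}=\frac{A_+}{A_-},\qquad A_\pm=v\int_{\pm s>0}e^{-H_\alpha}j(\alpha)\,ds .$$

For the sum of Lemma A.1, let $q_i=1-p_i$ and define

$$\pi_i=\frac{a_i^2p_i}v,\qquad\bar p=\sum\pi_ip_i,\qquad\bar q=1-\bar p,\qquad w_i=\frac{\pi_iq_i}{\bar q}.$$

Both $\pi$ and $w$ are probability vectors. We compare the sum with the gamma tail at $\alpha=\sum w_ia_i$, and we measure its spread by

$$V=\sum_iw_i(a_i-\alpha)^2\,\frac{11-5a_i}{24\beta}.$$

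Let $H(s)=\log\mathbb Ee^{s(S-x)}$, and let $\mathbb P_s$ have density $e^{s(S-x)-H(s)}$. Under $\mathbb P_s$ the $B_i$ are independent, with

$$q_i(s):=\mathbb P_s(B_i=0)=\frac{q_i}{q_i+p_ie^{sa_i}}=q_i+p_ib_i,\qquad b_i=q_i(s)(1-e^{sa_i}).$$

By (3), $H'=v\big(1+\sum\pi_iq_i(s)g(a_i)\big)$. For $F(s)=\mathbb P_s(S\le x)$, the Margulis–Russo formula reads

$$-F'(s)=\sum_ia_i(1-q_i(s))\,\mathbb P_s(B_i=0,\ x-a_i<S\le x).$$

The $i$th event has $\mathbb P$-probability $q_i\kappa\psi(a_i)$, and $S\le x$ on it. With $\mathcal J=\sum\pi_iq_i(s)j(a_i)$, we obtain

$$-F'(s)\le\kappa ve^{-H}\mathcal J\quad(s\ge0),\qquad -F'(s)\ge\kappa ve^{-H}\mathcal J\quad(s\le0).\tag{5}$$

**Lemma A.2.** *We have $(1-\bar p/4)F\le\kappa\bar qA_+$ and $A_+\ge1/2$.*

*Proof.* For $s\ge0$, let $Y=e^{H}F(s)=\mathbb E[e^{s(S-x)};S\le x]$. Then $0\le Y\le F$, $Y'\le0$, and $Y'\ge H'Y-\kappa v\mathcal J$. At $s=0$ these give $F\le\kappa$. Since $g$ is convex in $a$,

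$$H_\alpha'-H'\le v\bar p\,g(\alpha)+v\sum\pi_ip_i|b_i|g(a_i).$$

Integrating $-(e^{-H_\alpha}Y)'$ over $s\ge0$ therefore yields

$$F\le\bar p\,\iota F+\kappa v\bar q\sum_iw_i\int_0^\infty e^{-H_\alpha}j(a_i)\,ds+\kappa v\sum_i\pi_ip_i\int_0^\infty e^{-H_\alpha}|b_i|\big(g(a_i)-j(a_i)\big)ds,$$

where

$$\iota=v\int_0^\infty e^{-H_\alpha}g(\alpha)\,ds=\int_0^\infty\frac{g(\alpha)}{1+g(\alpha)}\,e^{-H_\alpha}\,dH_\alpha .$$

*First term.* We have $g(\alpha)\le H_\alpha/v$, so Jensen's inequality gives $\iota\le1/(v+1)\le1/4$. Also

$$A_+=\beta\big(1-(1-\alpha)\iota\big)\ge\beta(3+\alpha)/4\ge1/2.\tag{6}$$

*Second term.* We have $j''(a)\le(s^2-s)e^{sa}$. The weight $\rho=e^{sa-H_\alpha}$ satisfies $-\rho'\ge2\rho$, so integration by parts gives $\int s^2\rho\le\int s\rho$. Hence $\int_0^\infty e^{-H_\alpha}j(a)\,ds$ is concave in $a\in[0,1]$, and the second term is at most $\kappa\bar qA_+$.

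*Third term.* Write $a=a_i$ and $\rho=e^{sa-H_\alpha}|b_i|$. The integrand is $\rho\,(1-e^{-sa}-\psi(a))/a$. The function

$$\rho/s=e^{2sa-H_\alpha}q_i(s)\,(1-e^{-sa})/s$$

has logarithmic derivative at most $-1-3s$. Integration by parts gives $\int(s+3s^2)\rho\le2\int\rho$, so the mean of $s$ under $\rho$ is at most $2/3<\log2$. By Jensen's inequality, the mean of $1-e^{-sa}$ is at most $1-2^{-a}$. This is at most $\psi(a)$, because $\psi(a)-1+2^{-a}$ is concave and vanishes at $0$ and $1$. So the third term is nonpositive. $\Box$

For negative tilts write $s=-r$, $\ell(a)=(1-e^{-ra})/a$ and $\ell=\ell(\alpha)$. Define

$$f(r)=v\beta\,e^{H_\alpha(-r)}\int_r^\infty e^{-H_\alpha(-u)-u\alpha}du .$$

Then $f(0)=A_-$ and $-f'=v[(1-\ell)f+j(\alpha)]$.

Let $j^\circ(a)$ and $\ell^\circ(a)$ denote $j(a)$ and $\ell(a)$ minus their tangent lines at $a=\alpha$. Note that $\ell^\circ\ge0$. We also use $\chi(z)=e^z-1-z$ and

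$$\bar\chi(z)=\int_0^1\chi(uz)\,du=\frac{z^2}2\int_0^1(1-u)^2e^{uz}du,\qquad\varphi(z)=z^2\int_0^1u(1-u)e^{uz}du .$$

Direct calculation and Jensen's inequality give

$$\chi=\varphi+2\bar\chi,\qquad\tfrac z2(e^z-1)=\chi+\tfrac z2\varphi,\qquad\bar\chi\ge\tfrac{z^2}6e^{z/4},\qquad\varphi\ge\tfrac{z^2}6e^{z/2}.\tag{7}$$

The function $(1-e^{-y})^2/y$ increases on $(0,5/4]$ and never exceeds $0.41$. So for $a\in(0,1]$ and $0\le b\le1-e^{-ra}$,

$$b\,\ell(a)\le0.41r,\qquad\text{and}\qquad b\,\ell(a)\le(1-e^{-r})^2\ \text{ if }r\le5/4.\tag{8}$$

**Lemma A.3.** *Let $r>0$, $a\in(0,1]$, $z=r(\alpha-a)$ and $0\le b\le1-e^{-ra}$. Put*

$$\zeta_a(r)=\frac1\beta\Big[(1-\alpha)\bar\chi(z)+\Big(\frac1r+1-\frac a2\Big)\varphi(z)\Big].$$

*Then:*

*(a) $j^\circ(a)-f\ell^\circ(a)\ge j(\alpha)\zeta_a(r)$;*

*(b) $j^\circ(a)-f\ell^\circ(a)\ge f\ell^\circ(a)/5$;*

*(c) $f\cdot(b\,\ell(a)-\ell)\le\frac56\,b\,j(a)$.*

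*Proof.* We first bound $f$. Let $\bar f=e^{-r\alpha}(2+(1-\alpha)\ell)/\ell^2$, which decreases in $r$. Using $d\ell/dr=1-\alpha\ell>0$, we compute

$$-\bar f'-4\big[(1-\ell)\bar f+j(\alpha)\big]=\frac{e^{-r\alpha}}{\ell^3}\big[2(1-\ell)^2(2-\alpha\ell)+(1-\alpha)\ell\big]\ge0 .$$

Since $-\bar f'\ge0$, the left side stays nonnegative with $v$ in place of $4$. Multiplying by $e^{-H_\alpha(-r)}$ and integrating from $r$ to $\infty$ gives $f\le\bar f$.

Let $m=\int_0^rue^{-u\alpha}du$. The inequalities $m(2-\alpha\ell)\le\ell^2$ and $m\le r\ell/2$ both reduce to $\tanh(r\alpha/2)\le r\alpha/2$. Together with $\ell\le r$ and $\alpha\ell\le1$, they give

$$fm\le e^{-r\alpha}\min\{1+r/2,\ 2+(1-\alpha)r\}.\tag{9}$$

Next, $e^{-u\alpha}$ decreases in $u$ and $\chi(uz/r)/u$ is nondecreasing. Chebyshev's integral inequality for the measure $u\,du$ gives

$$\ell^\circ(a)=\int_0^re^{-u\alpha}\chi(uz/r)\,du\le\frac{2m}r\bar\chi(z).\tag{10}$$

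(a) We have $j^\circ(a)=e^{-r\alpha}\big[\beta\chi(z)+\frac z{2r}(e^z-1)\big]$. Subtract the bound on $f\ell^\circ(a)$ given by (10) and the first bound in (9), and use (7).

(b) By (a), (10) and the second bound in (9), it suffices to show $(4-3(1-\alpha)r)\bar\chi\le5\varphi$. For $z\ge0$, the power series give $\bar\chi\le\varphi$. For $z<0$, we have $(1-\alpha)r\ge-z$, $\bar\chi\le z^2/6$ and $\varphi\ge(1+z/2)_+z^2/6$. The claim follows from $4+3z\le5(1+z/2)$.

(c) The left side is nonpositive if $a\ge\alpha$. It is also nonpositive if $r\le2$, by (8) and $\ell\ge1-e^{-r}$. Otherwise $z>0$, and Chebyshev's inequality gives $\ell(a)-\ell\le2m\chi(z)/(rz)$. By (9) and $r(2-a)\ge r+z$,

$$\frac{f\cdot(\ell(a)-\ell)}{j(a)}\le\frac{2+r}{r+z}\cdot\frac{2\chi(z)}{ze^z}\le\max\Big\{1,\frac4{2+z}\Big\}\cdot\frac2z\int_0^zue^{-u}du\le\frac56 .$$

The last step uses $ue^{-u}\le\min\{\frac5{12},\frac5{24}(1+u)\}$. Finally, $b\,\ell(a)-\ell\le b(\ell(a)-\ell)$. $\Box$

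**Lemma A.4.** *There is a number $\Sigma$ such that*

$$1-F\ge\kappa\bar qA_-(1+\Sigma),\qquad\Sigma\ge(1-5\Sigma)_+V+0.47\,\bar p .$$

*Proof.* Integrals are over $r>0$, and $H,H_\alpha$ are evaluated at $-r$. Put

$$\bar\ell=\sum\pi_iq_i(-r)\ell(a_i)=\ell+\bar q\sum w_i\ell^\circ(a_i)+\sum\pi_ip_i\big(b_i\ell(a_i)-\ell\big).$$

The function $e^{-H}$ is bounded by $1/\mathbb P(S=0)$, and $f$ decays exponentially. Integrating $-\frac d{dr}(e^{-H}f)$ gives

$$A_-=v\int e^{-H}\big[j(\alpha)+f\cdot(\bar\ell-\ell)\big].\tag{11}$$

Define $\mathcal R=\mathcal J/\bar q-j(\alpha)-f\cdot(\bar\ell-\ell)$ and $\Sigma=(v/A_-)\int e^{-H}\mathcal R$. The first claim follows from (5) and (11). Since $\bar q\le1$,

$$\mathcal R\ge\sum_iw_i\big[j^\circ(a_i)-f\ell^\circ(a_i)\big]+\sum_i\pi_ip_i\big[b_ij(a_i)-f\cdot(b_i\ell(a_i)-\ell)\big].\tag{12}$$

By Lemma A.3, every bracket is nonnegative and $f\cdot(\bar\ell-\ell)\le5\mathcal R$. So, by (11), the weight $\rho=ve^{-H}j(\alpha)/A_-$ has mass at least $(1-5\Sigma)_+$. We now bound the contributions of the two sums in (12) to $\Sigma$.

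*First sum.* By convexity, $\sum w_i\ell(a_i)\le(1-\alpha)r+\alpha(1-e^{-r})\le\beta r+\alpha/6$. With (8), this gives $\bar\ell\le\beta r+\alpha/6$. Since $v\ge3$,

$$(\log\rho)'=v(1-\bar\ell)-\alpha\ge v\beta(1-r).\tag{13}$$

Hence $\rho(1+u)\ge\rho(1-u)$ for $0\le u\le1$. So $\rho$ is the sum of a weight on $[0,2]$ symmetric about $1$ and a weight on $[1,\infty)$.

Put $d=a-\alpha$. By (7),

$$\zeta_a(r)\ge\frac{d^2}{6\beta}\Big[(1-\alpha)r^2e^{-rd/4}+\big(r+(1-\tfrac a2)r^2\big)e^{-rd/2}\Big].$$

Replace both exponentials by their tangents at $r=1$. The bracket becomes a cubic in $r-1$, with quadratic coefficient

$$(1-\alpha)(1-d/2)e^{-d/4}+\big((1-a/2)(1-d)-d/2\big)e^{-d/2}.$$

This is positive for $d\le0$, and at least $e^{-d/2}(1-d^2)/2\ge0$ for $0\le d\le1-\alpha$. The constant term of the cubic is at least

$$(1-\alpha)(1-d/4)+(2-a/2)(1-d/2)=\frac{11-5a+\alpha(1-\alpha)+(1-a)^2}4 .$$

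So $\zeta_a(1)$, and the mean of $\zeta_a$ under any symmetric weight, are at least $d^2(11-5a)/(24\beta)$.

Also, $\zeta_a$ is nondecreasing in $r$. For $d\le0$ this follows from the power series. For $d>0$, put $y=rd$ and note that $1-a/2\ge d/2$. It suffices that $\bar\chi(-y)$, $\varphi(-y)$ and $(1/y+1/2)\varphi(-y)$ increase. The first is clear, and the other two have the positive derivatives

$$\frac2{y^2}\Big[1-e^{-y}\Big(1+y+\frac{y^2}2\Big)\Big],\qquad\frac4{y^3}\Big[1-e^{-y}\Big(1+y+\frac{y^2}2+\frac{y^3}8\Big)\Big].$$

By Lemma A.3(a), the first sum therefore contributes at least $(1-5\Sigma)_+V$.

*Second sum.* Restrict to $r\le5/4$. By (8), this sum is at least $\bar pf\cdot(e^{-r}-e^{-2r})$. Also

$$\bar\ell-\ell\le\sum w_i(a_i-\alpha)^2r^3/6\le r^3/24,$$

so $e^{-H}\ge e^{-H_\alpha}e^{-r^4/24}$.

The function $e^{-H_\alpha}f/A_-$ is the survival function of the density on $(0,\infty)$ proportional to $e^{-H_\alpha-r\alpha}$. This density also satisfies the lower bound in (13). So it increases on $[0,1]$, and it dominates the normal law with mean $1$ and variance $1/(v\beta)$ in likelihood ratio. Its survival function is thus at least $1-r/2$ on $[0,1]$ and at least $\frac12-\frac45(r-1)$ on $[1,\frac54]$.

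Now $\int_0^1(1-r/2)(e^{-r}-e^{-2r})\,dr=(1+e^{-2})/8$, and $e^{-r}-e^{-2r}\le1/4$. On $[1,\frac54]$ we have $e^{-r}-e^{-2r}\ge0.2$ and $e^{-r^4/24}\ge0.9$. The second sum therefore contributes at least

$$3\bar p\,\Big(\frac{1+e^{-2}}8-\frac1{480}+0.1\cdot0.2\cdot0.9\Big)\ge0.47\,\bar p .\qquad\Box$$

Lemmas A.2 and A.4 combine to give

$$1\le(1-\bar p/4)(1+\Sigma)\le\frac{Q(1-F)}{F(1-Q)}.\tag{14}$$

In particular, $F\le Q(k)$.

### A.3 The gamma tail as a function of its index

In this subsection primes denote derivatives in $k$. Put $\omega=\nu/\mu=1-\alpha+\alpha^2/v$, and factor

$$Q=DK,\qquad D=\frac{\alpha\mu^\nu e^{-\mu}}{\Gamma(\nu)},\qquad K=\int_0^\infty e^{s\alpha-H_\alpha(s)}ds .$$

Binet's formula [18] states that

$$\log\Gamma(\nu)=(\nu-\tfrac12)\log\nu-\nu+\tfrac12\log2\pi+\vartheta(\nu),\qquad\vartheta(\nu)=2\int_0^\infty\frac{\arctan(u/\nu)}{e^{2\pi u}-1}du .$$

Thus

$$\log D=\tfrac12\log\frac v{2\pi}+W-\vartheta(\nu),\qquad W=(\nu-\tfrac12)\log\frac\mu\nu+\nu-\mu .$$

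**Lemma A.5.** *The function $\nu\log D$ is convex in $k$. Equivalently, $\log D$ is convex in $1/\nu$.*

*Proof.* Since $\vartheta$ is concave in $1/\nu$, it suffices to show $(\nu W)''\ge0$. Put

$$\epsilon=\frac\alpha{2-\alpha}\in(0,1],\qquad c=\frac4v-1\in[0,\tfrac13],\qquad y=\frac\nu{k+v/4}=1+c\epsilon^2 .$$

Then $\nu\epsilon'=-y\epsilon/2$ and $\nu y'=y(1-y)$. Differentiation gives

$$W'=2\log(1+\epsilon)-\log y-\frac{1-\epsilon^2}{2y}+\frac y{2(1+\epsilon)}-\frac{3\epsilon}2,$$

and $(\nu W)''=T(\epsilon,y)$, where

$$T=4\log(1+\epsilon)-2\log y-\frac{1-\epsilon^2}{2y}+\frac{5y}{2(1+\epsilon)}+\frac{3\epsilon y}4-\frac{(2+\epsilon)y^2}{4(1+\epsilon)^2}-3\epsilon-\frac32 .$$

We have $T(0,1)=0$ and

$$T_\epsilon(\epsilon,1)=\frac{\epsilon^2(1+3\epsilon+4\epsilon^2)}{4(1+\epsilon)^3}\ge\frac{\epsilon^2}4,\qquad T_y(\epsilon,1)=-\frac\epsilon4-\frac{\epsilon^4}{2(1+\epsilon)^2}\ge-\frac\epsilon4-\frac{\epsilon^3}8 .$$

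For $1\le y\le1+\epsilon^2/3$,

$$T_{yy}=\frac{2y-1+\epsilon^2}{y^3}-\frac{2+\epsilon}{2(1+\epsilon)^2}\ge\epsilon\Big(\frac\epsilon8+\frac{3+2\epsilon}{2(1+\epsilon)^2}\Big)\ge\frac{3\epsilon}4 .$$

Here the first fraction decreases in $y$, and it is at least $1+\epsilon^2/8$ because $(1+u)^3(1+3u/8)\le1+5u$ on $[0,\frac13]$ by convexity. Taylor's formula in $y$ now gives $T\ge(1-3c)(\epsilon^3/12-c\epsilon^5/8)\ge0$. $\Box$

**Lemma A.6.** *For all real $k\ge0$, we have $Q(k)\le e^{-3}$ if $v=3$, and $Q(k)<\bar\Phi(2)$ if $v=4$.*

*Proof.* Let $v=3$. Then $D=3e^{-3}$ at $k=0$, and $D\to\sqrt3\,\phi(\sqrt3)<3e^{-3+1/30}$ as $k\to\infty$. Also $1-1/\nu=(1-\alpha)/\omega\le3(1-\alpha)$. Lemma A.5 therefore gives $D\le3e^{-3+(1-\alpha)/10}$.

By (6), $3K=1-(1-\alpha)\iota$. With $y=g(\alpha)$ we have $H_\alpha\le3y+3y^2/2$, so

$$\iota=\int_0^\infty\frac{e^{-H_\alpha}}{(1+y)^2}dy\ge\int_0^\infty e^{-5y}\Big(1-\frac{3y^2}2\Big)dy>\frac1{10}.$$

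Hence $DK\le e^{-3}$.

Let $v=4$. Then $\nu=\beta^2\mu$, and expanding $\log\beta$ gives

$$W+2=-\sum_{i\ge1}\frac{(\alpha/2)^i}i\Big(1-\frac4{(i+1)(i+2)}\Big)<-\frac\alpha6-\frac{\alpha^2}{12}.$$

Let $s$ have density $e^{-4s-2s^2}/K_0$ on $(0,\infty)$, with moments $s_i$. Put $X=s-2s^3/3\le1$. Then $K\le K_0\mathbb Ee^{\alpha X}$.

Integration by parts gives $4(s_i+s_{i+1})=is_{i-1}$ for $i\ge1$. It follows that $\mathbb EX=1/6$, $s_2\le1/12$ and $s_6\le5s_4/4$. Thus $\mathbb EX^2\le s_2\le1/12$. Since $e^u\le1+u+u^2$ for $u\le1$, we get $K\le K_0(1+\alpha/6+\alpha^2/12)$. Hence $DK<\sqrt{2/\pi}\,e^{-2}K_0=\bar\Phi(2)$. $\Box$

Together with (14), this proves

$$U(\sqrt3)=e^{-3},\qquad U(2)=\bar\Phi(2).\tag{15}$$

Between these endpoints, $Q(k)$ can exceed its values at the integers. The next lemma bounds the excess. Write $k=k_0+\theta$, with $k_0$ an integer and $0\le\theta<1$.

**Lemma A.7.** *We have*

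$$\log\frac{Q(k)}{\Psi(t)}\le\min\Big\{\frac19,\ 0.144\,\alpha\Big\}\,\frac{\theta(1-\theta)\alpha^4}v .$$

*Proof.* Differentiation gives

$$\gamma:=-(\nu\alpha)''=\frac{\alpha^3\big(1-(3-\alpha)/\mu\big)}{4v\beta^3},\qquad\nu\alpha'^2=\frac{\alpha^4\omega}{4v\beta^2}.$$

Since $1-(3-\alpha)/\mu\ge\omega$ and $\alpha\beta\le1/2$, we have $\gamma\ge2\nu\alpha'^2$. For fixed $\alpha$, the product $\omega\,(1-(3-\alpha)/\mu)$ is nonincreasing in $1/\mu\ge\alpha^2/4$. Evaluating it at $v=4$ gives

$$4\nu\gamma\le\alpha\beta(1+\alpha)\le\min\{1,\ 9\alpha/8\}.\tag{16}$$

Let $s$ have density $e^{s\alpha-H_\alpha}/K$ on $(0,\infty)$. Then $H_\alpha(s)$ has a nonincreasing density with respect to the unit exponential law, so $\mathbb Es\le\mathbb EH_\alpha/v\le1/v$.

For $i=1,2$ we have $\mathbb E\,\partial_\alpha^iH_\alpha=v\int_0^\infty u^i\rho(u)\,du$, where $\rho(u)=e^{u\alpha}\mathbb E(s-u)_+$. The density of $s$ has logarithmic derivative at most $-2$, so $d\rho/du\le-\rho$. Integration by parts gives $\mathbb E\,\partial_\alpha^2H_\alpha\le2\,\mathbb E\,\partial_\alpha H_\alpha$. Dropping a variance term, we obtain

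$$(\nu\log K)''\ge-\gamma\,\mathbb E(s-\partial_\alpha H_\alpha)-\nu\alpha'^2\,\mathbb E\,\partial_\alpha^2H_\alpha\ge-\gamma/v .$$

By Lemma A.5, $(\nu\log Q)''\ge-\gamma/v$ as well. Comparing $\nu\log Q$ with its chord on $[k_0,k_0+1]$ yields

$$\log\frac{Q(k)}{\Psi(t)}\le\frac{\theta(1-\theta)}{2v\nu}\,\bar\gamma\le\frac{(k+3)\bar\gamma}6\cdot\frac{\theta(1-\theta)\alpha^4}v .$$

Here $\bar\gamma$ is the mean of $\gamma(k_0+u)$ under the triangular law on $[0,1]$ with mode $\theta$. The second inequality follows from $\alpha^4(1+k/v)(1+3k/v)=1+(1-\alpha)^2+(1-\alpha)^4\ge1$.

If $k_0=0$, then (16) gives $\gamma(u)\le(1-u/2)/4$, so $\bar\gamma\le(5-\theta)/24$. The factor $(k+3)\bar\gamma/6$ is then at most $1/9$, which is below $0.144\alpha$ because $\alpha\ge0.79$.

If $k_0\ge1$, then $\alpha_{k_0}\le\sqrt{3/2}\,\alpha$, because $\nu\alpha^2=v\omega$ increases in $k$. By (16), the factor is at most $\frac5{48}\min\{1,\frac98\sqrt{3/2}\,\alpha\}$, which suffices. $\Box$

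### A.4 Rounding the index

We return to the extremal sum and its index $k=k_0+\theta$. If the sum beats $\Psi(t)$, it must be far enough from a Poisson law, in the following sense.

**Lemma A.8.** *If $F>\Psi(t)$ and $\kappa\le2.1F$, then*

$$\frac{\theta(1-\theta)\alpha^4}v\le\sum_iw_i(a_i-\alpha)^2\big[4.45\beta+2.45(1-a_i)\big]+1.68\,\bar p .$$

*Proof.* Assume $\theta>0$. We couple $S$ with a Poisson count.

*Intensities.* Put $\tau_i=a_i/\alpha$ and

$$r_i^0=p_iq_i\tau_i^2(3-2\tau_i)=\mu\bar qw_i(3-2\tau_i).$$

Then $r_i^0\le p_iq_i$ and $\sum r_i^0=\mu\bar q$. Let $r_i^1=c\,(r_i^0)_+$, with $c\in(0,1]$ chosen to preserve the sum. The difference $r_i^1-r_i^0$ is nonpositive for $\tau_i\le3/2$ and nonnegative otherwise. So $\sum r_i^1\xi(a_i)\ge\sum r_i^0\xi(a_i)$ for every increasing function $\xi$.

Set $r_i=r_i^1+p_i^2\min\{1,\tau_i^2\}$. Then $r_i\le p_i$, $\sum r_i\le\mu$, and

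$$r_i^1-q_ir_i\le2p_i^2\tau_i^2(1-\tau_i)_+\le p_i^2\tau_i/2 .$$

For $\xi(a)=\psi(a)$ and for $\xi(a)=a$, we therefore have

$$\alpha\sum q_ir_i\xi(a_i)\ge\alpha\sum r_i^0\xi(a_i)-v\bar p/2 .$$

Expanding around $\alpha$ and using $\sum w_i(a_i-\alpha)=0$ gives

$$\sum_iq_i(p_ia_i-\alpha r_i)\psi(a_i)\le C_1:=\mu\sum_iw_i(a_i-\alpha)^2(\beta+1-a_i)+\tfrac12v\bar p,$$

$$v-\alpha\sum_iq_ir_ia_i\le C_2:=2\mu\sum_iw_i(a_i-\alpha)^2+\tfrac32v\bar p .$$

*Coupling.* Since $q_i\le e^{-r_i}$, there are independent pairs $(B_i,M_i)$ with $M_i$ Poisson$(r_i)$ and $M_i=0$ whenever $B_i=0$. Add an independent Poisson variable to $\sum M_i$ to obtain a Poisson$(\mu)$ variable $N$.

Write $G(m)=\mathbb P(\Pi_m\le k_0)$, $G=G(\mu)$ and $P_0=\mathbb P(N=k_0)=-G'(\mu)$. The function $G(m)$ is convex for $m\ge k_0$, and $\mu-1\ge k_0$. Hence

$$\operatorname{Cov}(B_i,1_{S\le x})=-p_iq_iI_i,\qquad\operatorname{Cov}(M_i,1_{S\le x})=-r_iq_iI_i,\qquad\operatorname{Cov}(N,1_{N\le k_0})=-\mu P_0,$$

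$$\operatorname{Cov}(B_i,1_{N\le k_0})=-q_i\big(G(\mu-r_i)-G\big)\le-q_ir_iP_0 .$$

The variable $Z=x-S+\alpha(N-k_0-1)$ has mean $-\alpha(1-\theta)$. Because $N$ is an integer, $Z\,(1_{S\le x}-1_{N\le k_0})\ge0$. Taking expectations and using (3), we get

$$\alpha(1-\theta)(F-G)\le\kappa C_1+P_0C_2/\alpha.\tag{17}$$

*Lower bounds on $F-G$.* We have $F>G(\mu_{k_0})$ and $\mu-\mu_{k_0}\ge\theta/\beta$. Convexity gives $\theta P_0\le\beta(F-G)$.

On $[\mu_{k_0},\mu]$, comparison with a geometric series gives $-G'(m)/G(m)\ge1-k_0/m\ge\alpha$. Thus $F\ge Ge^{\alpha\theta/\beta}$. Since $1/(1-e^{-u})\le1/u+2/3$ on $(0,2]$, it follows that $\alpha\theta F\le\Theta(F-G)$, where $\Theta=\beta+2\alpha\theta/3\le7/6$.

Inserting these bounds in (17) gives

$$\alpha^2\theta(1-\theta)\le2.1\,\Theta C_1+\beta C_2 .$$

Divide by $\mu$. The coefficient of $w_i(a_i-\alpha)^2$ is at most the one claimed. The coefficient of $\bar p$ is $2.55\alpha^2\beta+0.7\alpha^3\theta$. This is at most $1.68$, because $\alpha^2\beta\le1/2$ and $\alpha^3\theta\le\alpha^3\sqrt k\le2\alpha^2\sqrt{1-\alpha}\le0.573$. $\Box$

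**Proof of Lemma 3.1 for $\sqrt3\le t\le2$.** Suppose $F=U_n(t)>\Psi(t)$, and put $\Delta=\log(Q/F)$. By (14) and Lemma A.7, $0\le\Delta<1/108$. Since $U$ is nonincreasing, (15) gives $F\le e^{-3}$. So (14) yields

$$(1-\bar p/4)(1+\Sigma)\le\frac{Q(1-F)}{F(1-Q)}=1+\frac{e^\Delta-1}{1-Q}\le1+1.06\Delta\le1.01.\tag{18}$$

As $\Sigma\ge0.47\bar p$ and $\bar p\le1$, this forces $\bar p\le0.047$, and then $\Sigma\le0.023$. Lemma A.4 and $A_+\ge1/2$ now give

$$\kappa\le\frac{2.02F}{(1-\bar p)(1+0.47\bar p)}\le2.1F .$$

We may therefore combine Lemmas A.7 and A.8. Since $\alpha\beta\le1/2$ and $\alpha\beta^2\le8/27$,

$$0.144\alpha\big[4.45\beta+2.45(1-a)\big]\le\frac{0.19+0.177(1-a)}\beta\le0.81\cdot\frac{11-5a}{24\beta}$$

for $a\in[0,1]$. Because $F>\Psi(t)$, we obtain the strict inequality

$$\Delta<0.81V+0.19\,\bar p .$$

On the other hand, (18) and Lemma A.4 give

$$1.06\Delta\ge\Sigma-\bar p(1+\Sigma)/4\ge0.885V+0.214\,\bar p .$$

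These two inequalities are incompatible, since $1.06\cdot0.81<0.885$ and $1.06\cdot0.19<0.214$. Hence $U(t)=\Psi(t)$. $\Box$

### A.5 The remaining thresholds

**The case $t<\sqrt3$.** Append $N$ independent Bernoulli$((3-t^2)/N)$ variables to any system in (4). This adds $(3-t^2)/2$ to $\sum\mathbb E\psi(X_i)$. Restricting to the event that all the new variables vanish gives

$$U(\sqrt3)\ge U(t)\big(1-(3-t^2)/N\big)^N .$$

Letting $N\to\infty$ and using (15), we get $U(t)\le e^{-t^2}$.

**The case $t>2$.** By Lemma A.1 and continuity of $\bar\Phi$, it suffices to prove the following claim. If $S=\sum_{i\le n}a_iB_i$ with $a_i>0$ and $p_i<1$, if $\sigma^2>\sum a_i^2p_i$, and if $t=(\mathbb ES-x)/\sigma\ge2$, then $\mathbb P(S\le x)\le\bar\Phi(t)$.

We use induction on $n$, the case $n=0$ being trivial. Put $a=a_n$. Replace $p_n$ by $p$, and $\sigma^2$ by $\sigma(p)^2=\sigma^2+a^2(p-p_n)$, keeping $x$ fixed. Write $F(p)$ and $t(p)$ for the resulting probability and standardized threshold, and let $\Delta(p)=\bar\Phi(t(p))-F(p)$.

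Let $p_0\ge0$ be the smallest number such that $t(p)\ge2$ on $[p_0,p_n]$. Either $p_0=0$ or $t(p_0)=2$. So $\Delta(p_0)\ge0$, by the induction hypothesis or by (15).

For $p\in[p_0,p_n]$, put $t=t(p)$ and $d=a(1-p)/\sigma(p)$. The induction hypothesis and the convexity of $\phi$ on $[1,\infty)$ give

$$F(1)\le\bar\Phi(t+d)\le\bar\Phi(t)-\phi(t)\,d\,(1-td/2).$$

Also,

$$(1-p)\,t'(p)=d\Big(1-\frac{ta}{2\sigma(p)}\Big)\le d\,(1-td/2),\qquad(1-p)F'(p)=F(1)-F(p).$$

Together these give $(1-p)\Delta'(p)\ge-\Delta(p)$. So $\Delta(p)/(1-p)$ is nondecreasing on $[p_0,p_n]$, and $\Delta(p_n)\ge0$. This proves the claim and completes the proof of Lemma 3.1. $\Box$
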